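# The Price of Decoupling in Q-Chunking

Claude

*Autonomous unpublished manuscript*

## Abstract

A chunked critic scores $h$ actions at a time. Decoupled Q-chunking executes only the first $k$ of them and then replans. We ask how much worse this can be than finishing the chunk, and whether training the critic on other chunk lengths prevents the damage. For a critic that averages over an arbitrary distribution of lengths, and for every $k$, we determine the exact worst-case factor by which replanning multiplies the optimality gap. For a fixed length $h$ the factor is $1/(1-\gamma^k)$ for every $k<h$, even for $k=h-1$. No bounded distribution can be decoupled for free. Replanning at every step is harmless in all MDPs exactly when the renewal sequence of the length distribution is nonincreasing.

For critics learned from strongly $\varepsilon$-open-loop consistent data, the worst-case loss for $k<h$ is asymptotic, as $\varepsilon\to0$, to $3\gamma\varepsilon/((1-\gamma)(1-\gamma^h)(1-\gamma^k))$. In particular, the closed-loop bound of Li, Park and Levine is tight, including its leading constant. With full action coverage, a different extraction rule for the same value function turns the product of the last two horizon factors into a sum.

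## 1 Introduction

Action chunking shortens the horizon of temporal-difference learning by treating $h$ consecutive actions as one decision (Li, Zhou & Levine, 2025). The resulting agent cannot react in the middle of a chunk. Decoupled Q-chunking (DQC; Li, Park & Levine, 2025) restores reactivity by keeping the long critic and executing only a prefix of the best chunk.

One might expect an agent that looks at the state more often to do at least as well. The known guarantees point the other way. Write $H_j=1/(1-\gamma^j)$ and $H=H_1$. Under strong $\varepsilon$-open-loop consistency, the DQC paper bounds the loss of full execution by $3\varepsilon HH_h$ (its Theorem 3) and that of one-step execution by $3\varepsilon H^2H_h$ (its Proposition 3). It gives no matching lower bound for the latter, and obtains better guarantees by changing the assumption on the data.

We treat the critic's chunk length itself as the design variable:

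> *Which chunked critics can be executed on a shorter schedule without loss, and what is the exact price for the others?*

The difficulty is present even for a perfect critic. The critic values a plan as if the next observations will come at times $h,2h,\dots$. It may pay for a delay that moves these observations to useful moments. Replanning restarts the clock, so the agent pays for the same delay again, possibly forever. A natural remedy is to blur the clock by averaging over chunk lengths. Whether this works depends delicately on the distribution.

Our contributions are as follows.

1. We reduce the worst case over all MDPs to a linear program over one scalar sequence, for every length distribution and execution length (Theorem 1). We solve the program for all bounded distributions and all distributions with monotone hazard (Theorem 2).
2. We characterize the critics for which replanning never hurts (Theorem 3).
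3. Under open-loop consistency, we find the sharp first-order loss for every $k<h$ (Theorem 4), and give an extraction rule that improves on it (Proposition 3).

## 2 Related Work

**Chunked critics.** The fixed-length critic, the consistency condition and prefix execution that we analyze are those of Li, Park & Levine (2025). Later work learns values for several prefix lengths (Nagy et al., 2026) and chooses the length by state (Chen et al., 2026; Gireesh et al., 2026; Shin et al., 2026). The accompanying theory gives contraction properties, improvement results and upper bounds for adaptive selection. We know of no earlier exact price for executing a critic on a schedule other than its own. Section 5 uses the prefix critics of Gireesh et al. and the joint maximization over lengths of Chen et al.

**Planning with intermittent observations.** An exact fixed-length critic solves the periodically observed MDP of Rossi & Shell (2022). They show that adding observations to a schedule never hurts an optimal agent, and that period 2 can be worse than period 3 because of alignment with the environment. Our examples use this alignment effect. Our loss has a different cause, since at $k=1$ the agent observes every state. Classical guarantees for open-loop feedback control (Bertsekas, 2005) and for interrupting options (Sutton, Precup & Singh, 1999) keep the unfinished plan available at its old value. Prefix execution does not. A horizon factor lost by discarding a periodic structure also appears in Scherrer & Lesner (2012).

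**Time consistency and renewal theory.** Strotz (1955) showed that exponential discounting is the time-consistent kind, and O'Donoghue & Rabin (1999) analyzed procrastination by agents who mispredict their own behavior. Here discounting is exponential and the misprediction concerns information. Our criterion has the form of Rost's (1971) ordering of potentials, and its proof uses the standard potential representation of subharmonic sequences. A decreasing hazard is a classical sufficient condition for monotone renewal (Brown, 1980), but not a necessary one (Yu, 2011). Our proofs do not depend on these results.

## 3 Preliminaries

**MDPs and plans.** We consider finite MDPs with kernel $T$, rewards in $[0,1]$, discount $\gamma\in(0,1)$ and optimal value $V^\star$. All norms are sup norms. A *plan* is an action sequence $a=(a_0,a_1,\dots)$, and $\mathbb E_{s,a}$ denotes its open-loop execution from $s_0=s$. Define
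$$B_jW(s,a)=\mathbb E_{s,a}\Big[\sum_{t<j}\gamma^t r(s_t,a_t)+\gamma^jW(s_j)\Big].$$
This depends only on $a_{0:j}=(a_0,\dots,a_{j-1})$.

**Critics with a length distribution.** Let $L$ be a positive integer random variable with law $\mu_l=\Pr(L=l)$, where $\mu_1<1$. The exact $\mu$-critic solves
$$Q_\mu(s,a)=\sum_l\mu_l\,B_lV_\mu(s,a),\qquad V_\mu(s)=\max_aQ_\mu(s,a).\tag{1}$$
The maximum exists by compactness, and the backup contracts with modulus $\mathbb E\gamma^L$. The case $L\equiv h$ is Q-chunking with unbiased targets. The function $V_\mu$ is the true value of the *committed* agent, which follows a greedy plan for an independently drawn number $L$ of steps and repeats. Hence $V_\mu\le V^\star$.

**Decoupled execution.** Let $V_{\mu,k}$ be the value of the agent that executes the first $k$ actions of a greedy plan and repeats. For $L\equiv h$ this is DQC with exact maximization and policy chunk size $k$. We always assume
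$$q:=\Pr(L\ge k)>0,$$
since otherwise the critic says nothing about the $k$-th action.

## 4 When does replanning hurt, and by how much?

Section 4.1 gives an example. Sections 4.2 and 4.3 treat exact critics, and Section 4.4 treats critics learned from data. Table 1 collects special cases.

| Critic length $L$ | Executed | Worst-case gap multiplier |
|---|---|---|
| $h$ | $h$ | $1$ |
| $h$ | $k<h$ | $H_k$ |
| uniform on $\{1,\dots,h\}$ | $1$ | $(1-\gamma/h)H$ |
| any bounded law | $1$ | $(1-\gamma\mu_1)H$ |
| hazard increasing from $p_1$ to $p_\infty$ | $1$ | $1+\gamma(p_\infty-p_1)H$ |
| geometric, or nonincreasing hazard | $1$ | $1$ |

**Table 1: Exact prices of decoupling.** All entries follow from Theorem 2. The hazard is $p_t=\Pr(L=t\mid L\ge t)$.

### 4.1 A perfect critic can procrastinate

Fix $k<h$ and $\varepsilon\le1/2$, with actions $\{0,1\}$. On a ring with positions $0,\dots,h-1$, each step pays 1 and advances one position, with one exception. Position 0 consists of three states $F_0,F_1,F_2$, entered with probabilities $\varepsilon,\varepsilon,1-2\varepsilon$. Playing action $i$ in $F_i$ ends all rewards, including the current one.

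The agent starts at a hub. There, action 1 pays 1 and enters the ring at position $k+1 \bmod h$. Action 0 starts an unrewarded detour that returns to the hub after $k$ steps.

**Proposition 1 (Procrastination).** *Let $L\equiv h$ and suppose that*
$$\Gamma:=\frac{\varepsilon\gamma^{h-k}}{1-(1-\varepsilon)\gamma^h}>1-\gamma^k.$$
*Then at the hub, $V^\star=H$, $V_\mu\ge\gamma^kH$ and $V_{\mu,k}=0$.*

The proof is in Appendix A.2. Take $\gamma=0.999$, $h=25$ and $k=1$, one of the configurations in the DQC experiments. The condition holds for $\varepsilon=3\times10^{-5}$. Finishing each chunk then earns at least 99.9% of the optimal return, while replanning at every step earns nothing.

### 4.2 The exact price of decoupling

**Definition 1 (Price of Decoupling).** $\Lambda(\mu,k)$ is the smallest constant such that
$$\|V^\star-V_{\mu,k}\|\le\Lambda(\mu,k)\,\|V^\star-V_\mu\|$$
for every finite MDP with discount $\gamma$ and every choice of greedy plans.

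To compute it, follow one greedy plan, and let $y_t$ be the loss from stopping it at time $t$ and handing over to the committed agent. This sequence obeys two constraints.

**Definition 2 (Loss Profile).** A *profile* is an eventually constant real sequence $(y_t)_{t\ge k}$ such that
$$y_t\le\sum_l\mu_l\,y_{t+l}\quad(t\ge k),\tag{P1}$$
$$y_t-y_{t'}\le\gamma^t\quad(k\le t<t').\tag{P2}$$
Put $J(y)=y_k-\mathbb E[y_L\mid L\ge k]$, and let $\delta(\mu,k)\in[0,\gamma^k]$ be the supremum of $J$ over profiles.

Condition (P1) says that the committed agent could have continued the old plan. Condition (P2) says that continuing can recover at most the committed agent's optimality gap, which is normalized to 1. These two conditions determine the worst case.

**Theorem 1 (Exact Price).** *For every $\mu$ and $k$,*
$$\Lambda(\mu,k)=1+H_k\Big(\frac1q-1+\delta(\mu,k)\Big).$$
*Moreover, in every MDP and at every state,*
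$$V_{\mu,k}(s)\ge V_\mu(s)-(\Lambda(\mu,k)-1)\,\|V^\star-V_\mu\|.\tag{2}$$
*The constant is approached by MDPs with five actions, under every tie-breaking rule.*

The proof (Appendix A.3) turns an arbitrary profile into an MDP. The program has an explicit solution for the distributions most likely to be used.

**Theorem 2 (Closed Form).** *Let $\rho=\inf_j\Pr(L>j+k\mid L>j)$, over $j\ge0$ with $\Pr(L>j)>0$. Then*
$$\Lambda(\mu,k)\ge\frac{1-\gamma^k(\mu_k+\rho)}{q\,(1-\gamma^k)}.$$
*Equality holds if $L$ is bounded, in which case $\rho=0$, or if its hazard is monotone.*

The proof is in Appendix A.4. For a fixed length, the price does not return gradually to 1 as $k$ approaches $h$: dropping only the last action costs $H_{h-1}$. For a bounded law with $\mu_1=0$, one-step execution costs the full factor $H$, however the lengths are spread.

The price is a ratio, and it is sensitive to the tail of $L$. A geometric law with parameter $p$ has $\Lambda(\mu,1)=1$. Capping it at any $h\ge2$ gives $(1-\gamma p)H$. The *additive* damage caused by this cap is nevertheless at most $(1-p)^hH^2$ (Remark 1), so for a distant cap the large ratio occurs only when both gaps are small.

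### 4.3 Critics that can be decoupled for free

Let $u_t$ be the probability that the committed agent replans at time $t$. This is the *renewal sequence*:
$$u_0=1,\qquad u_t=\sum_l\mu_lu_{t-l}\quad(t\ge1),\qquad u_t=0\quad(t<0).$$

**Theorem 3 (Safe Decoupling).** *The following are equivalent.*

*(a) $V_{\mu,k}\ge V_\mu$ at every state of every finite MDP, for every choice of greedy plans.*

*(b) $\Lambda(\mu,k)=1$.*

*(c) $u_t\le u_{t-k}$ for all $t\ge1$.*

*If $L$ is bounded, they hold only when $L\equiv k$.*

The proof is in Appendix A.5. The criterion does not involve $\gamma$. It says that postponing an event by $k$ steps never makes the critic more confident of observing it. Geometric lengths satisfy it for $k=1$, because $u_t=p$ for all $t\ge1$. Their contraction modulus $p\gamma/(1-(1-p)\gamma)$ tends to zero with $p$. Thus arbitrarily fast value propagation is compatible with safe greedy closed-loop execution.

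### 4.4 Critics learned from open-loop consistent data

We return to a fixed length $h$. Let $P_{\mathcal D}(\cdot\mid s)$ be the law of an $h$-step trajectory of a behavior policy started at $s$. Following Li, Park & Levine (2025), $\mathcal D$ is *strongly $\varepsilon$-open-loop consistent* (OLC) if, for every supported chunk $a$ and every $1\le t\le h$,
$$D_{\rm TV}\big(T(s_t\mid s,a_{0:t}),\,P_{\mathcal D}(s_t\mid s,a_{0:h})\big)\le\varepsilon.$$
Their definition also lists weak consistency conditions, which follow by averaging over $a$.

**Assumption 1.** From every state, $\mathcal D$ and the data $\mathcal D^\star$ of some optimal policy are strongly $\varepsilon$-OLC, and every chunk supported by $\mathcal D^\star$ is supported by $\mathcal D$.

We impose this at every state because a replanning agent can leave the states that the optimal policy visits. Define
$$\hat B_jW(s,a)=\mathbb E_{\mathcal D}\Big[\sum_{t<j}\gamma^tr(s_t,a_t)+\gamma^jW(s_j)\Bigm|s,a_{0:j}\Big].$$
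Let $\hat V(s)=\max_a\hat B_h\hat V(s,a)$, with the maximum over supported chunks. Let $V^{(k)}$ be the true value of repeatedly executing the first $k$ actions of a maximizer. The argument of the DQC paper's Proposition 3 extends to all $k$.

**Proposition 2 (Prefix Execution under Strong OLC).** *Under Assumption 1, $\|V^\star-V^{(k)}\|\le3\gamma\varepsilon HH_hH_k$ for $k<h$, and $\|V^\star-V^{(h)}\|\le3\gamma\varepsilon HH_h$.*

For $k<h$, all three horizon factors and the constant are necessary.

**Theorem 4 (Worst-case Prefix Execution under Strong OLC).** *Let $1\le k<h$ and $0<\varepsilon HH_h\le\gamma^h/16$. The supremum of $\|V^\star-V^{(k)}\|$ under Assumption 1 is at least*
$$\frac{3\gamma\varepsilon H}{(1-(1-2\varepsilon)\gamma^h)\,(1-(1-2\varepsilon)\gamma^k)}.$$
*This holds under every tie-breaking rule, even if the behavior policy must be stationary, Markov and of full support.*

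The proofs are in Appendices A.6 and A.7. The ratio of the upper bound to the lower bound is at most $(1+2\varepsilon H_h)(1+2\varepsilon H_k)\le(9/8)^2$, and it tends to 1 as $\varepsilon\to0$.

## 5 Keeping the unfinished plan available

Theorem 3 rules out safe *averaging* over a bounded set of lengths. *Maximizing* over lengths behaves differently, because the remainder of the previous plan can then compete with its original end time. This is the principle behind option interruption (Sutton, Precup & Singh, 1999), and it tolerates the bias of chunked targets.

Suppose that $k$ divides $h$.

1. Learn $\hat V$ by the unchanged $h$-step backup.
2. Fit the prefix critics $\hat B_j\hat V$ for $j\in\{k,2k,\dots,h\}$. They are never used as bootstrap targets.
3. At each decision, maximize $\hat B_j\hat V(s,a)$ jointly over $j$ and $a$. Execute $k$ actions, whichever $j$ wins.

**Proposition 3 (Additive Horizon Dependence).** *Suppose that Assumption 1 holds and that $\mathcal D$ supports every chunk at every state. The value $\tilde V$ of this agent satisfies*
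$$\|V^\star-\tilde V\|\le2\gamma\varepsilon H\,(H_h+H_k).$$

The proof is in Appendix A.8. The instances of Theorem 4 have full support, so the two rules are separated on the same class of data. For $k=1$, the worst-case loss drops from order $\varepsilon H^2H_h$ to at most $4\varepsilon H^2$.

## 6 Discussion

A chunked critic encodes a forecast of when the agent will next observe the state, and decoupled execution makes that forecast wrong. We have computed the worst-case cost of this error for every length distribution and identified when it vanishes. We have also shown that the extra horizon factor in the DQC analysis is unavoidable for prefix execution.

These are worst-case results for population fixed points with exact maximization. They do not contradict DQC's empirical gains, which also reflect the ease of learning short policies, and we report no experiments. We have not analyzed expectile distillation or best-of-$N$ sampling, and we do not claim that Proposition 3 is tight.

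## References

- Bertsekas, D. (2005). *Dynamic Programming and Optimal Control*, Vol. I, 3rd ed.
- Brown, M. (1980). Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Ann. Probab.* 8.
- Chen, Q., et al. (2026). ACSAC: Adaptive chunk size actor-critic with causal Transformer Q-network. arXiv:2605.11009.
- Gireesh, N., Ju, Y., Wang, H. (2026). Adaptive Q-chunking for offline-to-online reinforcement learning. arXiv:2605.05544.
- Li, Q., Park, S., Levine, S. (2025). Decoupled Q-chunking. arXiv:2512.10926.
- Li, Q., Zhou, Z., Levine, S. (2025). Reinforcement learning with action chunking. *NeurIPS*.
- Nagy, C. F. M., et al. (2026). SEAR: Sample efficient action chunking reinforcement learning. arXiv:2603.01891.
- O'Donoghue, T., Rabin, M. (1999). Doing it now or later. *Amer. Econ. Rev.* 89.
- Rossi, F., Shell, D. (2022). Planning under periodic observations: bounds and bounding-based solutions. arXiv:2208.03351.
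- Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* 14.
- Scherrer, B., Lesner, B. (2012). On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*.
- Shin, Y., et al. (2026). Value-guided adaptive action chunking for reinforcement learning. arXiv:2605.10044.
- Strotz, R. (1955). Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23.
- Sutton, R., Precup, D., Singh, S. (1999). Between MDPs and semi-MDPs. *Artif. Intell.* 112.
- Yu, Y. (2011). Concave renewal functions do not imply DFR interrenewal times. *J. Appl. Probab.* 48.

## A Proofs of main results

### A.1 Utility lemmata

For a single action $b$, let $g(s,b)=V^\star(s)-B_1V^\star(s,b)\ge0$. Telescoping gives
$$V^\star(s)-B_tW(s,a)=\sum_{i<t}\gamma^i\,\mathbb E_{s,a}\,g(s_i,a_i)+\gamma^t\,\mathbb E_{s,a}(V^\star-W)(s_t).\tag{3}$$
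In particular, $B_tV^\star(s,a)$ is nonincreasing in $t$.

**Lemma 1 (Iteration).** *Suppose an agent repeatedly executes $k$ steps of a plan $a(s)$, and $B_kW(s,a(s))\ge W(s)-\eta$ for all $s$. Then its value is at least $W-\eta H_k$.*

*Proof.* The agent's evaluation operator is a monotone contraction that multiplies constant shifts by $\gamma^k$. Iterate it from $W$. ∎

**Lemma 2 (Bias of Chunked Targets).** *Let $\beta=\gamma\varepsilon H$. Under Assumption 1, for supported $a$:*

*(i) $|\hat B_jW(s,a)-B_jW(s,a)|\le\beta$ for $j\le h$ and $0\le W\le H$;*

*(ii) $V^\star-2\beta H_h\le\hat V\le V^\star+\beta H_h$;*

*(iii) $\hat B_h\hat V(s,a)\le B_hV^\star(s,a)+\beta H_h$.*

*Proof.* (i) Conditioning on a prefix averages over its completions, which preserves the total variation bounds. The error is therefore at most $\varepsilon(\gamma+\dots+\gamma^{j-1}+\gamma^jH)=\beta$.

(ii) The value $V^\star(s)$ is the average over chunks of the $\mathcal D^\star$-backup of $V^\star$. By (i) applied to $\mathcal D^\star$, some chunk that it supports has $B_hV^\star\ge V^\star-\beta$. Every chunk has $B_hV^\star\le V^\star$. By (i) applied to $\mathcal D$,
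$$V^\star-2\beta\le\max_a\hat B_hV^\star\le V^\star+\beta.$$
Iterating the backup gives (ii).

(iii) We have $\hat B_h\hat V\le B_h\hat V+\beta\le B_hV^\star+\gamma^h\beta H_h+\beta$, and $1+\gamma^hH_h=H_h$. ∎

### A.2 Proof of Proposition 1

An agent that enters at once and always avoids the fatal action earns $H$. A committed agent that replans at position 0 also earns $H$, since it replans there on every lap.

A committed agent that replans at position $k$ crosses position 0 blindly at time $h-k$. Its loss $x$ satisfies $x=\varepsilon\gamma^{h-k}H+(1-\varepsilon)\gamma^hx$, so $x=\Gamma H$. Entering from the hub is equivalent to starting at position $k$, and has critic value $(1-\Gamma)H$.

Taking the detour once and then entering reaches position 0 exactly at time $h$. This has critic value $\gamma^kH>(1-\Gamma)H$. Every greedy chunk therefore starts with the detour, and executing its first $k$ actions returns to the hub without reward. ∎

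### A.3 Proof of Theorem 1

Write $\delta=\delta(\mu,k)$ and $\kappa=1/q-1+\delta$.

**Step 1. Upper bound.** Every *bounded* sequence satisfying (P1) and (P2) has $J\le\delta$. Indeed, replacing all terms after index $N$ by the supremum of the sequence preserves both conditions, and changes $J$ by $o(1)$ as $N\to\infty$.

Let $e=V^\star-V_\mu\ge0$ and take any $\Delta>0$ with $\Delta\ge\|e\|$. Fix $s$ and a greedy plan $a$. By (3),
$$y_t:=V^\star(s)-B_tV_\mu(s,a)=C_t+\gamma^t\,\mathbb E_{s,a}\,e(s_t)\in[0,H],$$
where $C_t$ is nonnegative and nondecreasing. Hence $y/\Delta$ satisfies (P2).

The inequality $V_\mu(s_t)\ge Q_\mu(s_t,a_{t:\infty})$ gives $B_tV_\mu(s,a)\ge\sum_l\mu_lB_{t+l}V_\mu(s,a)$, which is (P1). Greediness gives
$$e(s)=\sum_l\mu_ly_l\ge q\,\mathbb E[y_L\mid L\ge k].$$
Therefore $y_k\le e(s)/q+\delta\Delta\le e(s)+\kappa\Delta$. Equivalently, $B_kV_\mu(s,a)\ge V_\mu(s)-\kappa\Delta$. Lemma 1 yields $V_{\mu,k}\ge V_\mu-\kappa H_k\|e\|$, and so $\Lambda\le1+\kappa H_k$. The matching lower bound will also establish (2).

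**Step 2. Decomposing a profile.** Take a profile with $J(y)\ge0$ that is constant for $t>N$, where $N\ge k$. Add a constant so that $\mathbb E[y_L\mid L\ge k]=1/q$. Then $y_k=1/q+J(y)\ge1$, and all terms are positive by (P2). Set $y_t=0$ for $1\le t<k$. Now (P1) holds for every $t\ge1$, and $\sum_l\mu_ly_l=1$. Define
$$C_t=\begin{cases}0,&0\le t<k,\\ \max_{k\le i\le t}(y_i-\gamma^i),&k\le t\le N,\\ y_{N+1},&t>N,\end{cases}$$
and put $c_t=\gamma^{-t}(C_{t+1}-C_t)$ for $t\ge0$ and $z_t=\gamma^{-t}(y_t-C_t)$ for $t\ge1$. By (P2), $c_t\ge0$ and $0\le z_t\le1$. Also $c_{k-1}>0$, $z_k=1$, and $c_t=z_t=0$ for $t>N$.

**Step 3. The MDP.** We use nonnegative costs. Setting $r=1-\text{cost}/(\text{largest cost})$ converts them to rewards and scales all gaps equally.

There are *levels* $1,\dots,N$, *quizzes* $1,\dots,N$, and a cost-free absorbing sink. Each level or quiz consists of two states, indexed by a bit $\xi$ that is drawn uniformly on every entry. The actions are $\mathsf{go}$, $\mathsf{exit}_0$, $\mathsf{exit}_1$, $\mathsf{back}_0$ and $\mathsf{back}_1$.

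| State | Action | Cost | Destination |
|---|---|---|---|
| level $t$ | $\mathsf{go}$ | $c_t$ | level $t+1$ (sink if $t=N$) |
| level $t$ | $\mathsf{exit}_\xi$ | $0$ | quiz $t$ |
| level $k$ | $\mathsf{back}_\xi$ | $c_0$ | level $1$ |
| any level | any other | $M$ | sink |
| quiz $t$ | $\mathsf{exit}_\xi$ | $0$ | sink |
| quiz $t$ | any other | $2z_t/(\gamma\Pr(L>1))$ | sink |

Choose $M>1$ so that $\gamma^j\Pr(L>j)M/2>1$ for every $1\le j\le N$ with $\Pr(L>j)>0$. The optimal cost is zero everywhere, so $e$ is the unique solution of the cost form of (1).

**Step 4. Solving the critic.** We claim that $e=z_t$ on level $t$ and $e=0$ elsewhere. The equation clearly holds at the quizzes and the sink. Consider plans from level $t$, evaluated with this candidate.

- A plan that starts with $\mathsf{exit}_\xi$ must guess the quiz bit when $L>1$. The best such plan costs exactly $z_t$.
- A plan that starts with an invalid action costs $M>1$.
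- Otherwise the plan starts with $\mathsf{go}$ or a valid $\mathsf{back}_\xi$. Let $j\ge1$ be the first later time, if any, at which it does not play $\mathsf{go}$. Call the plan *reckless* if it is still on a level at time $j$ and $\Pr(L>j)>0$. In that case $j\le N$ and the action is invalid with probability at least $1/2$, so the cost exceeds 1.

A plan of the third kind that is not reckless costs the same as playing $\mathsf{go}$ forever after its first action. If it starts with $\mathsf{go}$, this cost is
$$\gamma^{-t}\Big(\sum_l\mu_ly_{t+l}-C_t\Big)\ge z_t,$$
by (P1). If it starts with $\mathsf{back}_\xi$ at level $k$, the cost is $\sum_l\mu_ly_l=1=z_k$.

This proves the claim. Thus $\|e\|=1$, and $(\mathsf{back}_\xi,\mathsf{go},\mathsf{go},\dots)$ is greedy on level $k$. Its first $k$ actions cost $C_k$ and return to level $k$. The decoupled agent therefore loses
$$C_kH_k=\big(1/q+J(y)-\gamma^k\big)H_k=1+H_k\big(1/q-1+J(y)\big).$$
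Taking the supremum over profiles proves the formula.

**Step 5. Removing ties.** Lower $c_{k-1}$ by a small $\eta>0$. The function $e$ does not increase, and it is unchanged above level $k$. At level $k$, plans that do not start with $\mathsf{back}_\xi$ still cost at least 1, and reckless plans still cost more than 1. The plan $(\mathsf{back}_\xi,\mathsf{go},\dots)$ now costs at most $1-q\gamma^{k-1}\eta$.

Since $\Pr(L>j)>0$ for $j<k$, every greedy plan shares its first $k$ actions with this one. The loss is $(C_k-\gamma^{k-1}\eta)H_k$, while $\|e\|\le1$. Let $\eta\to0$. ∎

**Remark 1 (Capped geometric lengths).** Let $L$ be geometric with parameter $p$, capped at $h\ge2$, and let $k=1$. The sequence of Step 1 satisfies
$$e(s)=py_1+(1-p)\sum_l\mu_ly_{1+l}+(1-p)^h(y_h-y_{h+1})\ge y_1-(1-p)^hH.$$
Lemma 1 then gives $V_{\mu,1}\ge V_\mu-(1-p)^hH^2$.

### A.4 Proof of Theorem 2

Let $S_j=\Pr(L>j)$ and $\rho_j=S_{j+k}/S_j$. Since $S_k=q-\mu_k$, Theorem 1 reduces the claim to
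$$\delta\ge\gamma^k(S_k-\rho)/q,\tag{4}$$
with equality in the stated cases.

**Lower bound.** Fix $j$ with $S_j>0$. Set $y_k=\gamma^k$, $y_t=0$ for $k<t\le k+j$, and $y_t=\gamma^k/S_j$ afterwards. Condition (P1) holds with equality at $t=k$, and the other constraints are immediate. This profile has $J=\gamma^k(S_k-\rho_j)/q$, which proves (4).

**Bounded lengths.** Here $\rho=0$, and (P2) gives $J\le\gamma^kS_k/q$ for every profile. From now on, assume that $L$ is unbounded.

**Nondecreasing hazard.** The ratios $\rho_j=\prod_{i=1}^k(1-p_{j+i})$ decrease to $\rho$. Hence $F_j=S_j(\rho_j-\rho)$ decreases to zero. For a profile, let $D_j=y_{k+j}-y_{k+j+1}$, which is finitely supported. Then $qJ=\sum_{j\ge0}S_{k+j}D_j$, and (P1) at $t=k$ reads $\sum_{j\ge0}S_jD_j\le0$. Summation by parts and (P2) give
$$qJ\le\sum_jF_jD_j=\sum_j(F_j-F_{j+1})(y_k-y_{k+j+1})\le\gamma^kF_0=\gamma^k(S_k-\rho).$$

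**Nonincreasing hazard.** Now $\rho=\rho_0=S_k$, so we must show that $J\le0$. Put $w(t,j)=\mathbb E[y_{t+L-j}\mid L>j]$. It satisfies
$$w(t,j)=p_{j+1}\,y_{t+1}+(1-p_{j+1})\,w(t+1,j+1).$$
We claim that $y_t\le w(t,0)\le w(t,1)\le\cdots$ for all $t\ge k$. This holds for large $t$, where $y$ is constant.

Suppose it holds at $t+1$. Increasing $j$ in the recursion weakly increases both $w(t+1,j+1)$ and the weight on it, and this term is at least $y_{t+1}$. So $w(t,j)$ is nondecreasing in $j$. The inequality $y_t\le w(t,0)$ is (P1), which completes the backward induction. Finally, $qJ=S_k(y_k-w(k,k))\le0$. ∎

### A.5 Proof of Theorem 3

Theorem 1 gives $\Lambda\ge1$, so (a) implies (b). Inequality (2) gives the converse.

Condition (b) is equivalent to $q=1$ and $\delta=0$. Condition (c), restricted to $1\le t<k$, is equivalent to $q=1$. So assume $q=1$.

For a profile with final value $y_\infty$, define $d_t=\sum_l\mu_ly_{t+l}-y_t$. This sequence is nonnegative and finitely supported. Backward induction with the renewal equation gives
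$$y_t=y_\infty-\sum_{n\ge k}u_{n-t}\,d_n\qquad(t\ge k).$$
Using $\sum_l\mu_lu_{n-l}=u_n$, we obtain
$$J(y)=\sum_{n\ge k}(u_n-u_{n-k})\,d_n.$$
Thus (c) implies $\delta=0$.

Conversely, suppose that $u_n>u_{n-k}$ for some $n\ge k$, and take $y_t=-\gamma^nu_{n-t}$. Then $d_t=\gamma^n\mathbf 1_{t=n}$, so (P1) holds. For $t<t'$ we have $y_t-y_{t'}\le\gamma^n\mathbf 1_{t'\le n}\le\gamma^t$, so (P2) holds. This profile has $J>0$.

For bounded $L$, Theorem 2 gives $\Lambda=(1-\gamma^k\mu_k)/(q(1-\gamma^k))$, which equals 1 only if $\mu_k=1$. ∎

### A.6 Proof of Proposition 2

For a greedy chunk $a$ at $s$, Lemma 2(ii) and (iii) give
$$B_kV^\star(s,a)\ge B_hV^\star(s,a)\ge\hat V(s)-\beta H_h\ge V^\star(s)-3\beta H_h.$$
Lemma 1 proves the first bound. For $k=h$, Lemma 2(i) gives $B_h\hat V(s,a)\ge\hat V(s)-\beta$. Hence $V^{(h)}\ge\hat V-\beta H_h\ge V^\star-3\beta H_h$. ∎

### A.7 Proof of Theorem 4

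We use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ changes no gap and no greedy choice. Fix an integer $m\ge2$ and set
$$\theta=\frac{\gamma\varepsilon H}{1-(1-2\varepsilon)\gamma^h},\qquad\alpha=\frac1{1+h/m},\qquad0<c<(1+2\alpha)\theta.$$
The hypothesis gives $\varepsilon\le1/16$ and $\theta\le\beta H_h\le\gamma^h/16$. In particular, the rewards below are in range.

**Step 1. The MDP.** An action consists of a bit $b$ and a command. The commands are $\mathsf{go}$, $\mathsf{exit}_i$ and $\mathsf{back}_i$ for $1\le i\le m$.

There are absorbing states $G$ and $Z$ with rewards $\frac12$ and $-\frac12$. To *win* is to receive $\frac12$ and move to $G$. To *lose* is to receive $-\frac12$ and move to $Z$. There are four signal states:

- In $X_i$, for $i\in\{0,1\}$, the agent wins if $b=i$ and loses otherwise.
- In $Y_1$ it always wins, and in $Y_0$ it always loses.

An *$X$-draw toward $s'$* moves to $X_0$ and $X_1$ with probability $\varepsilon$ each, and otherwise to $s'$. A *$Y$-draw* is defined in the same way.

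There are two rings, $R_0,\dots,R_{h-1}$ and $U_0,\dots,U_{h-1}$. They have zero rewards and advance cyclically under every action. The step from $R_0$ is an $X$-draw toward $R_1$, and the step from $U_0$ is a $Y$-draw toward $U_1$.

Finally there are levels $1,\dots,h$. Each carries a label $\xi\in\{1,\dots,m\}$, drawn uniformly on every entry. On a level, every command not listed below loses.

| Level | Command | Reward | Transition |
|---|---|---|---|
| $t<h$ | $\mathsf{go}$ | $0$ | level $t+1$ |
| $t<h$ | $\mathsf{exit}_\xi$ | $-\theta$ | $X$-draw toward $R_1$ |
| $h$ | $\mathsf{exit}_\xi$ | $0$ | $Y$-draw toward $U_1$ |
| $k$ | $\mathsf{back}_\xi$ | $-c$ | $Y$-draw toward level 1 |

We have $V^\star(R_0)=\gamma\varepsilon H+(1-2\varepsilon)\gamma^hV^\star(R_0)$, so $V^\star(R_0)=\theta$. The $Y$-draws are fair, so $V^\star(U_0)=0$. The Bellman equation then gives $V^\star=0$ on all levels, with $\mathsf{exit}_\xi$ optimal.

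**Step 2. The data.** The optimal policy plays $\mathsf{exit}_\xi$ on levels and $b=i$ in $X_i$. All its other choices are uniform.

The behavior policy chooses commands uniformly. Independently, it plays $b=1-i$ in $X_i$ and $b=i$ in $Y_i$, each with probability $(1+\alpha)/2$. Elsewhere its bit is uniform. It is stationary and Markov, and has full support.

**Step 3. Consistency.** For a Markov policy $\pi$, put $\omega(s,a)=|\mathcal A|\,\pi(a\mid s)$. Given $s_0$ and the chunk, the law of $(s_1,\dots,s_h)$ is proportional to
$$\prod_{t=0}^{h-1}T(s_{t+1}\mid s_t,a_t)\prod_{t=1}^{h-1}\omega(s_t,a_t).$$
For the behavior policy, $\omega=1$ off the signal states. On the two equally likely signal states of a draw, $\omega$ takes the values $1+\alpha$ and $1-\alpha$. Hence $T(\cdot\mid s_t,a_t)\,\omega(\cdot,a_{t+1})$ is a probability kernel. The conditional law is therefore a Markov chain that differs from open-loop execution only at draws, by at most $\alpha\varepsilon$ in total variation at each.

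Couple the two chains until they first disagree. Their distance is at most $\alpha\varepsilon$ times the expected number of draws at times $0,\dots,h-1$ under open-loop execution. From a start outside the levels there is at most one such draw. From a level, every such draw requires a command with the correct label, because the first ring draw comes $h$ steps after an exit. At each time $t\ge1$ this has probability at most $1/m$. The expected number is thus at most $1+h/m=1/\alpha$, and $\mathcal D$ is strongly $\varepsilon$-OLC.

A chunk supported by $\mathcal D^\star$ never occupies a level after time 0, and meets at most one draw. Off the levels, the optimal policy's weights are 0 and 2 on the $X$-states and 1 elsewhere. The same argument bounds the distance by $\varepsilon$. So Assumption 1 holds.

**Step 4. The learned values.** We have $\hat V(G)=H/2$ and $\hat V(Z)=-H/2$. Start at $R_0$ and condition on any chunk, with bit $b$ at time 1. The winning state $X_b$ has probability $(1-\alpha)\varepsilon$, and the losing state has probability $(1+\alpha)\varepsilon$. Therefore
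$$\hat V(R_0)=-\alpha\gamma\varepsilon H+(1-2\varepsilon)\gamma^h\hat V(R_0),$$
which gives $\hat V(R_0)=-\alpha\theta$. At $U_0$ the best bit at time 1 is $b=1$, and the same computation gives $\hat V(U_0)=\alpha\theta$. Consequently $\hat V=\alpha\theta$ on level $h$.

There are three kinds of chunk at level $k$.

1. A chunk that starts with $\mathsf{exit}_\xi$ has learned value $-(1+\alpha)\theta\ge-2\theta$.
2. A chunk with commands $(\mathsf{back}_\xi,\mathsf{go},\dots,\mathsf{go})$ reaches level $h$ at time $h$ with probability $1-2\varepsilon$. With $b=1$ at time 1, its learned value is
$$-c+\alpha\gamma\varepsilon H+(1-2\varepsilon)\gamma^h\alpha\theta=-c+\alpha\theta>-(1+\alpha)\theta.$$
3. Any other chunk loses immediately, guesses a fresh label, or acts blindly on level $h$. Under open-loop execution it plays a losing command on a level before time $h$ with probability at least $(1-2\varepsilon)/2$. Such a command has $g=H/2$. By (3) and Lemma 2(iii), the learned value is at most
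$$-\tfrac14(1-2\varepsilon)\gamma^hH+\beta H_h\le-\tfrac7{32}\gamma^h+\tfrac1{16}\gamma^h<-2\theta.$$

Every greedy chunk at level $k$ is therefore of the second kind.

**Step 5. The loss.** The first $k$ actions of such a chunk pay $-c$ and return to level $k$ with probability $1-2\varepsilon$. The remaining probability is split equally between $Y_0$ and $Y_1$, whose values cancel under every policy. On level $k$,
$$V^\star-V^{(k)}=\frac{c}{1-(1-2\varepsilon)\gamma^k}.$$
Let $c\uparrow(1+2\alpha)\theta$ and then $m\to\infty$, so that $c\to3\theta$. ∎

### A.8 Proof of Proposition 3

Let $W(s)=\max_{j,a}\hat B_j\hat V(s,a)$, with $j\in\{k,2k,\dots,h\}$. Taking $j=h$ shows that $W\ge\hat V$.

Let $(j,a)$ attain the maximum at $s$, and put $F(s')=B_{j-k}\hat V(s',a_{k:j})$. If $j=k$, then $F=\hat V\le W$. Otherwise $(j-k,a_{k:j})$ is a candidate at every $s'$, and Lemma 2(i) gives $F\le W+\beta$. In both cases,
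$$W(s)\le B_j\hat V(s,a)+\beta=B_kF(s,a)+\beta\le B_kW(s,a)+2\beta.$$
Lemma 1 and Lemma 2(ii) now give
$$\tilde V\ge W-2\beta H_k\ge V^\star-2\beta(H_h+H_k).\qquad∎$$
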